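# Teaching via Best-Case Counterexamples: Short Proofs and Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit LwEQ-TD, the number of equivalence queries a learner needs when a helpful teacher chooses the counterexamples. The main results of Kumar, Chen, and Singla (NeurIPS 2021, Theorems 4 and 5) compare this quantity with five teaching dimensions from the learning-from-samples paradigm. We prove their Theorem 4 at full strength in a few lines, using only the definitions. Their Theorem 5 cannot be proved as stated, because two of its six inequalities are false. We refute those two and prove the other four.

## 1 Introduction

In the learning-with-equivalence-queries (LwEQ) paradigm, a learner proposes hypotheses until it finds the target, and each wrong proposal is answered with a counterexample [2]. Kumar, Chen, and Singla [1] asked how many rounds are needed when the counterexamples are as helpful as possible. Their Theorems 4 and 5 answer this for five families of learners, in terms of teaching dimensions from the learning-from-samples (LfS) paradigm.

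The proofs in [1], the only ones we know of, translate between the query protocol and a sequential LfS protocol. For the equalities, they then invoke the reduction theorem of Mansouri et al. [11]. We work directly with the set of counterexamples and use no external result. Table 1 gives the status of each claim, and our contributions are as follows:

I. We derive Theorem 4 of [1] from one short lemma. Both upper bounds by wc-TD in their Theorem 5 follow at once, with RTD in place of wc-TD. The lower bound by NCTD takes one paragraph. (see Sections 3.1 and 3.2)

II. We refute the upper bound by NCTD and the lower bound by local-PBTD, and we prove a corrected form of the latter. (see Section 3.2)

III. We prove the lower bound by lvs-PBTD as stated. This proof is longer than the published one, which only refers back to the argument for the false local-PBTD bound. (see Section 3.2)

| Learners | LwEQ-TD according to [1] | This work |
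|---|---|---|
| $\Sigma_{\rm const}$ | equals wc-TD | proved |
| $\Sigma_{\rm global}$ | equals RTD | proved |
| $\Sigma^{\rm CF}_{\rm gvs}$ | equals NCTD | "$\ge$" proved, "$\le$" false |
| $\Sigma^{\rm CF}_{\rm local}$ | between local-PBTD and wc-TD | upper bound proved, lower bound false |
| $\Sigma^{\rm CF}_{\rm lvs}$ | between lvs-PBTD and wc-TD | both bounds proved |

Table 1: The first two rows form Theorem 4 of [1], and the last three form Theorem 5.

### 1.1 Background and Related Work

**Equivalence queries.** Angluin [2] considered adversarial counterexamples, Angluin and Dohrn [3] random ones, and Braverman et al. [4] a wider family of symmetric generators. The best-case model is due to [1], as is the idea of answering every query from one fixed teaching set, which we keep. We do not revisit the bounds in [1] for specific hypothesis classes.

**Batch teaching in the LfS paradigm.** The parameters wc-TD, RTD, and NCTD come from [5], [6, 7], and [9], respectively. Gao et al. [8] connected RTD with preference orders. Our Lemma 1 is the query analogue of a formula of Chen et al. [10] for global preferences. From Kirkpatrick, Simon, and Zilles [9] we borrow the argument that collusion-freeness forbids clashes, and the non-clashing map for the powerset of two points.

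**Sequential teaching in the LfS paradigm.** Local preferences, including learners that keep their hypothesis until it is refuted, appear in [10]. The general framework is from [11]. Our lvs-PBTD proof shares with the recursive construction in [11] the use of the current hypothesis to mark a group of targets. It also matches hypotheses to sequences of version spaces, much as Simon and Telle [12] match them to samples.

## 2 Problem Setup

**Teaching framework.** Let $\mathcal H$ be a finite class of functions $\mathcal X\to\{0,1\}$. As in [1, Remark 1], we assume $|\mathcal H|\ge2$. For a set $Z$ of labeled examples, the *version space* $\mathcal H(Z)$ consists of the hypotheses consistent with $Z$. A teacher only gives examples consistent with the target $h^*$.

For $h\in H\subseteq\mathcal H$, a *teaching set for $h$ in $H$* is a set $Z$ with $H\cap\mathcal H(Z)=\{h\}$. Let $\mathrm{TD}(h,H)$ be the least size of such a set. Then
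$$\text{wc-TD}(\mathcal H)=\max_h \mathrm{TD}(h,\mathcal H),\qquad \mathrm{RTD}(\mathcal H)=\min_{\preceq}\max_h \mathrm{TD}(h,\{h':h'\preceq h\}),$$
where $\preceq$ ranges over the linear orders of $\mathcal H$ [7, 11].

Let $T$ assign to each hypothesis a set of examples consistent with it. The map $T$ is *non-clashing* if no distinct $h,h'$ are both consistent with $T(h)\cup T(h')$. The least value of $\max_h|T(h)|$ over such maps is $\mathrm{NCTD}(\mathcal H)$.

**Learner model.** A learner is a real-valued ranking $\sigma(h';V,h)$. With version space $V$ and current hypothesis $h$, it moves to an adversarially chosen member of the *choice set*
$$C_\sigma(V,h)=\operatorname*{arg\,min}_{h'\in V}\sigma(h';V,h).$$
The family $\Sigma_{\rm lvs}$ contains all rankings, and $\Sigma_{\rm const}$ the constant ones. Rankings in $\Sigma_{\rm global}$, $\Sigma_{\rm gvs}$, and $\Sigma_{\rm local}$ have the forms $g(h')$, $g(h',V)$, and $g(h',h)$, respectively.

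A ranking is *collusion-free* if, for all version spaces $V,V'$,
$$C_\sigma(V,h)=\{b\}\ \text{ and }\ b\in V'\subseteq V\quad\Longrightarrow\quad C_\sigma(V',b)=\{b\}.\tag{1}$$
The superscript CF restricts a family to such rankings. Our results are unchanged if (1) is required only at reachable states $(V,h)$: our constructions satisfy it everywhere, and we invoke it only at reachable states.

**Complexity of teaching with queries.** Starting from $h_0$, the learner first queries a member of $C_\sigma(\mathcal H,h_0)$, which need not be $h_0$. The cost $D_\sigma(Z,h,h^*)$ is $0$ if $C_\sigma(\mathcal H(Z),h)=\{h^*\}$. Otherwise,
$$D_\sigma(Z,h,h^*)=1+\max_{h'\in C_\sigma(\mathcal H(Z),h)\setminus\{h^*\}}\ \min_{z\text{ refuting }h'}D_\sigma(Z\cup\{z\},h',h^*).$$
This is Eq. (3) of [1], omitting the branch $h'=h^*$, on which the protocol stops. We set $\text{LwEQ-TD}_{h_0}(\sigma)=\max_{h^*}D_\sigma(\emptyset,h_0,h^*)$, which is at least $1$. For a family of rankings, we take the minimum over its members.

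**Complexity of teaching with samples.** In the LfS protocol [11], the learner starts at $h_0$ and moves once after each example. The examples need not be counterexamples. The cost of $h^*$ is the least $k\ge1$ such that the teacher can force the choice set to be $\{h^*\}$ after one of the first $k$ examples. Maximizing over $h^*$ and then minimizing over $\Sigma^{\rm CF}_{\rm local}$ or $\Sigma^{\rm CF}_{\rm lvs}$ defines $\text{local-PBTD}_{h_0}$ or $\text{lvs-PBTD}_{h_0}$.

## 3 Teaching Dimensions in the Two Paradigms

### 3.1 Rankings Independent of the History and the Current Hypothesis

**Theorem 1** (Theorem 4 of [1]). *For all $\mathcal X,\mathcal H,h_0$,*
$$\text{LwEQ-TD}_{h_0}(\Sigma_{\rm const})=\text{wc-TD}(\mathcal H),\qquad \text{LwEQ-TD}_{h_0}(\Sigma_{\rm global})=\mathrm{RTD}(\mathcal H).$$

A global learner only queries hypotheses ranked at least as well as the target. These are exactly the competitors that the teacher must eliminate anyway, so the restriction to counterexamples costs nothing. Appendix B.1 gives the proof.

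### 3.2 Rankings Dependent on the History and/or the Current Hypothesis

**Theorem 2.** *The following hold for all $\mathcal X,\mathcal H,h_0$.*

(a) *If $\Sigma$ is $\Sigma^{\rm CF}_{\rm gvs}$, $\Sigma^{\rm CF}_{\rm local}$, or $\Sigma^{\rm CF}_{\rm lvs}$, then $\text{LwEQ-TD}_{h_0}(\Sigma)\le\mathrm{RTD}(\mathcal H)\le\text{wc-TD}(\mathcal H)$.*

(b) $\mathrm{NCTD}(\mathcal H)\le\text{LwEQ-TD}_{h_0}(\Sigma^{\rm CF}_{\rm gvs})$.

(c) *For every $\sigma\in\Sigma_{\rm local}$ and every possible first query $h_1\in C_\sigma(\mathcal H,h_0)$, we have $\text{local-PBTD}_{h_1}\le\text{LwEQ-TD}_{h_0}(\sigma)$.*

(d) *For every $\sigma\in\Sigma_{\rm lvs}$, we have $\text{lvs-PBTD}_{h_0}\le\text{LwEQ-TD}_{h_0}(\sigma)$.*

Parts (a), (b), and (d) contain four of the six inequalities in Theorem 5 of [1]. Part (c) gives a fifth for rankings that allow $h_0$ as the first query. The proofs are in Appendices B.2 and B.3. In general, the two remaining inequalities fail.

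**Theorem 3.**

(a) *There is a class with $\mathrm{NCTD}(\mathcal H)=1$ and $\text{LwEQ-TD}_{h_0}(\Sigma^{\rm CF}_{\rm gvs})=2$ for every $h_0$.*

(b) *There are a class and an $h_0$ with $\text{LwEQ-TD}_{h_0}(\Sigma^{\rm CF}_{\rm local})\le2<\text{local-PBTD}_{h_0}$.*

Each failure traces to one step in [1, Appendix D.2]. The NCTD argument applies collusion-freeness to every query, although (1) says nothing about a query chosen from a tie. The local argument overwrites the ranking used at $h_0$ with the one used at $h_1$. However, a local learner that later returns to $h_0$ must use the overwritten ranking again. Appendix C gives the two classes.

## 4 Concluding Discussions

Theorems 1–3 settle every assertion in Theorems 4 and 5 of [1]. Two questions remain. First, $\text{LwEQ-TD}_{h_0}(\Sigma^{\rm CF}_{\rm gvs})$ lies between NCTD and RTD, and we have not determined how far it can exceed NCTD. Second, our learner for Theorem 2(d) uses ties, which (1) leaves unconstrained. It would be useful to know which bounds survive a notion of collusion-freeness that also covers ties.

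## A List of Appendices

- Appendix B.1 proves Theorem 1.
- Appendices B.2 and B.3 prove Theorem 2.
- Appendix C proves Theorem 3.

## B Proofs of the Connections (Section 3)

### B.1 Constant and Global Rankings

**Lemma 1.** *Let $\sigma$ be the global ranking $g$, and let $H^*=\{h:g(h)\le g(h^*)\}$. Then $D_\sigma(\emptyset,h_0,h^*)=\mathrm{TD}(h^*,H^*)$.*

*Proof.* The target always lies in the version space. Hence every query lies in $H^*$, and the choice set is $\{h^*\}$ exactly when the history is a teaching set for $h^*$ in $H^*$. This gives "$\ge$".

For "$\le$", fix a smallest such teaching set $T$. Every wrong query is refuted by an example in $T$, and the teacher answers with it. Queries are consistent with the history, so no example is used twice. Thus at most $|T|$ queries are wrong. □

*Proof of Theorem 1.* If $g$ is constant, then $H^*=\mathcal H$, and maximizing over $h^*$ gives wc-TD. For general $g$, breaking ties can only shrink each $H^*$. We may therefore minimize over linear orders alone, and Lemma 1 turns that minimum into the definition of RTD. □

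### B.2 Bounds by RTD, NCTD, and local-PBTD

*Proof of Theorem 2(a).* A unique minimizer of $g$ remains one in every subset containing it, so global rankings satisfy (1). Thus $\Sigma_{\rm const}\subseteq\Sigma_{\rm global}\subseteq\Sigma$, and Theorem 1 applies. □

*Proof of Theorem 2(b).* Let $\sigma\in\Sigma^{\rm CF}_{\rm gvs}$, and write its choice sets as $C(V)$. Let $T(h)$ be the final history of a play in which $h$ is taught optimally. Then $|T(h)|\le\text{LwEQ-TD}_{h_0}(\sigma)$ and $C(\mathcal H(T(h)))=\{h\}$. If $h$ and $h'$ both lie in $V'=\mathcal H(T(h)\cup T(h'))$, then (1) gives $\{h\}=C(V')=\{h'\}$. So $T$ is non-clashing. □

*Proof of Theorem 2(c).* Let $k=\text{LwEQ-TD}_{h_0}(\sigma)$. Change $\sigma$ so that each hypothesis ranks itself strictly first. The new ranking is local and satisfies (1). Its choice sets are unchanged whenever the current hypothesis has been refuted.

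Start this learner at $h_1$, and give it the counterexamples that an optimal LwEQ teacher gives after the first query $h_1$. The two plays coincide while the current hypothesis differs from $h^*$. So the choice set becomes $\{h^*\}$ within $k$ examples, unless the learner starts at $h^*$ or reaches it through a tie. In those cases fewer than $k$ examples have been used, and any one further example makes the choice set $\{h^*\}$. □

### B.3 The Bound by lvs-PBTD

*Proof of Theorem 2(d).* Let $k=\text{LwEQ-TD}_{h_0}(\sigma)$. We give each target its own path of version spaces, and then build a learner that can be led along these paths.

A *part* of $V$ is a nonempty proper subset of the form $V\cap\mathcal H(\{z\})$. Form a tree whose nodes $v$ carry sets $V_v$. The root carries $\mathcal H$, and a node of depth less than $k$ has one child for each part of its set. Parts come in complementary pairs, so any $b\in V_v$ can be *sent down* from $v$ to a leaf whose set contains $b$.

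A *placement* assigns distinct leaves to the hypotheses, with each hypothesis in the set of its leaf. The *occupants* of a node are the hypotheses placed in its subtree. A node with at least two occupants is *shared*.

**Step 1: A placement exists.** Break the ties of $\sigma$ by a fixed rule, so that each node determines a query. Teaching $b$ optimally walks from the root to a node with query $b$, and each step removes the current query from the version space. Send $b$ down from that node. If two targets received the same leaf, both would lie in every set on its path. This is impossible, because the longer of their walks removes the target of the shorter.

Among all placements, choose one in which the depth-one node occupied by $h_0$ has the smallest set.

**Step 2: Choosing markers.** We give each occupied node $v$ a nonempty set $E_v$ of its occupants. The root gets $\{h_0\}$, and a node with a single occupant gets that occupant. We process the shared non-root nodes from the top down. At each such node $v$, we rearrange occupants within its subtree and choose $E_v\not\ni h_0$ so that:

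> (∗) If a member of $E_v$ occupies the child $v''$, and another occupied child $v'$ has $V_{v'}\subseteq V_{v''}$, then $V_{v'}$ contains no occupant of $v''$.

Later rearrangements below $v$ preserve (∗). There are three cases.

*(i) Two occupants.* Send them down through complementary parts. Let $E_v$ consist of one occupant other than $h_0$.

*(ii) At least three occupants, and depth at most $k-2$.* Any three or fewer members of a child's set can be placed in that child's subtree. Indeed, two hypotheses can take complementary parts. Among three, one can take a part excluding the other two, and those two take complementary parts.

While an occupant of some child lies in the set of a strictly smaller child with at most two occupants, move it there, re-placing those occupants as needed. This terminates, since hypotheses only move to smaller children. Let $E_v$ consist of the two occupants other than $h_0$ whose children are smallest. A violation of (∗) would give a strictly smaller child with at least three occupants. Two of them differ from $h_0$, contradicting the choice of $E_v$.

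*(iii) At least three occupants, and depth $k-1$.* Each occupant $b$ has its own child, with set $W_b$. We first obtain occupants $w,w'\ne h_0$ with $w'\notin W_w$. If there is no such pair, take two occupants other than $h_0$ and complementary parts separating them. Every $W_b$ with $b\neq h_0$ contains both occupants, so only $h_0$ can occupy either part. One part is therefore vacant. Move into it the one of the two that it contains, and call that one $w$ and the other $w'$.

Now swap $w$ with the occupant of a smallest occupied child $W$ satisfying $w\in W\subseteq W_w$. Then do the same for $w'$. Both swaps give placements, and the second does not move $w$, whose set omits $w'$. Hence $E_v=\{w,w'\}$ satisfies (∗).

**Step 3: Defining the learner.** For each shared node $v$, including the root, each $w\in E_v$, and each occupied child $v'$, prescribe
$$C(V_{v'},w)=E_{v'}.\tag{2}$$

These prescriptions do not conflict. Siblings have distinct sets, and the root is the only shared node marked by $h_0$. Suppose $w\ne h_0$ marks two shared nodes. Let $v$ be the upper one, and let $v''$ be its child occupied by $w$. An occupied child of the lower node carries a proper subset of $V_{v''}$ that contains an occupant of $v''$. By (∗), no occupied child of $v$ carries that set.

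We next check that the prescriptions respect (1). Suppose a non-root node $u$ has $E_u=\{b\}$, and (2) prescribes $C(V_{v'},b)$ with $b\in V_{v'}\subseteq V_u$. Let $v$ be the parent of $v'$. We claim that $E_{v'}=\{b\}$.

- *Suppose $b\ne h_0$.* Both $u$ and $v$ lie on the path of $b$. The node $u$ has at most two occupants, so no proper descendant of it is shared. If $u=v$, then case (i) applies and $b$ is the only occupant of $v'$. Otherwise $u$ is in the subtree of the child $v''$ of $v$ occupied by $b$. Then $b\in V_{v'}\subseteq V_u\subseteq V_{v''}$, and (∗) forces $v'=v''=u$.
- *Suppose $b=h_0$.* Then $v'$ has depth one, and $h_0$ is the only occupant of $u$. If $v'\neq u$, then $V_{v'}$ is strictly smaller than the set of the depth-one node occupied by $h_0$. Send $h_0$ down from $v'$. Any hypothesis it displaces lies in $V_u$ and can be sent down from the now vacant $u$. This contradicts the choice in Step 1, since Step 2 did not change the occupants of depth-one nodes.

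At each unprescribed pair $(V,h)$, set $C(V,h)=\{h\}$ if $h\in V\subseteq V_u$ for some non-root $u$ with $E_u=\{h\}$. Otherwise set $C(V,h)=V$. Rank the members of $C(V,h)$ at $0$ and all other hypotheses at $1$.

If $C(V,h)=\{b\}$, then either $V=\{b\}$, or $V\subseteq V_u$ for a non-root $u$ with $E_u=\{b\}$. Condition (1) is trivial in the first case. In the second, it follows from the claim and the rule for unprescribed pairs.

**Step 4: Teaching.** Give examples that lead along the path of $h^*$. They are consistent with $h^*$, which lies in every set on the path. By (2), the choice set on reaching a node $v$ is $E_v$, however ties are broken. Within $k$ examples we reach the first node whose only occupant is $h^*$, and there the choice set is $\{h^*\}$. □

## C Proofs of the Separations (Section 3.2)

### C.1 A Class Where LwEQ-TD Exceeds NCTD

*Proof of Theorem 3(a).* Let $\mathcal H=\{00,01,10,11\}$ be the class of all functions on $\{x_1,x_2\}$. Consider the map from [9]:
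$$00\mapsto\{(x_1,0)\},\quad 01\mapsto\{(x_2,1)\},\quad 11\mapsto\{(x_1,1)\},\quad 10\mapsto\{(x_2,0)\}.$$
Each sample is consistent only with its own hypothesis and the cyclically next one. So the map is non-clashing, and $\mathrm{NCTD}(\mathcal H)=1$.

Now take any ranking $\sigma$ and a possible first query $h_1$. If $\text{LwEQ-TD}_{h_0}(\sigma)=1$, each of the three targets $h^*\ne h_1$ needs an example $z$ refuting $h_1$ with $C_\sigma(\mathcal H(\{z\}),h_1)=\{h^*\}$. Only two examples refute $h_1$, so this is impossible. The matching upper bound of $2$ follows from Theorem 2(a). □

### C.2 A Class Where local-PBTD Exceeds LwEQ-TD

*Proof of Theorem 3(b).* Let $N=2200$. The instances are four *colors* $c_1,\dots,c_4$ and five disjoint sets of size $N$, namely $P=\{p_i\}$, $Q=\{q_i\}$, $R=\{r_i\}$, $Y_3$, and $Y_4$. We identify a hypothesis with its set of positive instances, and an instance with its positive example.

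The class contains five *hubs*:
$$\emptyset,\qquad u_1=Y_3\cup Y_4,\qquad u_2=P,\qquad u_3=P\cup Q\cup R,\qquad u_4=P\cup Q\cup Y_3.$$
For each $i\le N$, $m\in\{3,4\}$, and $y\in Y_m$, it also contains the *cell* $(i,y)$, consisting of the $m$ hypotheses $\{p_i,q_i,r_i,y,c_l\}$ with $1\le l\le m$. Let $h_0=u_2$.

**Two counterexamples suffice.** We define a local ranking without ties. Each hypothesis ranks $\emptyset$ first and, if nonempty, itself second. The hypothesis $\emptyset$ continues with $u_1,u_2,u_4,u_3$ in this order. Each $u_l$ continues with the cell members of color $c_l$. All remaining positions are arbitrary. Condition (1) holds, since the learner chooses $\emptyset$ when it is consistent and otherwise keeps any consistent current hypothesis.

The first query is $\emptyset$. The counterexamples $y,p_i,r_i,q_i$ lead to $u_1,u_2,u_3,u_4$, respectively, which teaches the hubs. In cell $(i,y)$, the members of colors $c_1,\dots,c_4$ are taught by the sequences
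$$(y,p_i),\qquad(p_i,y),\qquad(r_i,y),\qquad(q_i,y).$$
Each second example refutes the current hub. For $c_4$, this holds because $y\in Y_4$.

**Two LfS examples do not suffice.** Suppose some $\sigma\in\Sigma^{\rm CF}_{\rm local}$ has LfS cost at most $2$ from $h_0$. Refine its ranking at each $h$ to a linear order $<_h$, placing $u_4$ last among ties. Let $f(z)$ be the first member of $\mathcal H(\{z\})$ under $<_{h_0}$. Say that a pair $(z,z')$ *selects* the first member of $\mathcal H(\{z,z'\})$ under $<_{f(z)}$. Every hypothesis is then a value of $f$ or is selected by some pair.

Call a pair *crossing* if it consists, in either order, of a positive example from $P\cup Q\cup R$ and one from $Y_3\cup Y_4$. We first show that almost all cell members are selected by crossing pairs.

Call an example *broad* if it is negative or is a color. A cell member violates exactly eight broad examples. Hence, for any $V\subseteq\mathcal H$ and any linear order, the first member of $V\cap\mathcal H(\{z\})$ takes at most $14$ values as $z$ ranges over broad examples. Indeed, it is one of the five hubs or the first cell member of $V$, unless that cell member violates $z$.

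There are $M=10N+8$ examples in total, and we count as follows:

- The function $f$ takes at most $M$ values.
- Pairs with $z'$ broad select at most $14M$ hypotheses.
- Pairs with $z$ broad select at most $14^2M$ hypotheses. Here $f(z)$ has at most $14$ values, and each choice of $f(z)$ and $z'$ gives at most $14$ selections.
- Any other non-crossing pair consistent with a cell member lies within one triple $\{p_i,q_i,r_i\}$ or has the form $(y,y)$. There are $11N$ such pairs.

So at most $211M+11N<N^2$ cell members are not selected by a crossing pair, and some index $i$ accounts for fewer than $N$ of them. Thus there are $y_3\in Y_3$ and $y_4\in Y_4$ such that crossing pairs select every member of the cells $(i,y_3)$ and $(i,y_4)$.

A crossing pair $(z,z')$ that selects a cell member is consistent with that whole cell. It therefore selects the cell's first member under $<_{f(z)}$. Since $(i,y_4)$ has four members, the values $f(p_i),f(q_i),f(r_i),f(y_4)$ are distinct. Moreover,
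$$\mathcal H(\{q_i\})=\mathcal H(\{r_i\})\cup\{u_4\},\qquad \mathcal H(\{p_i\})=\mathcal H(\{q_i\})\cup\{h_0\}.$$
It follows that $f(q_i)=u_4$ and $f(p_i)=h_0$. As $u_4$ is last among ties, $C_\sigma(\mathcal H(\{q_i\}),h_0)=\{u_4\}$.

Finally, consider the cell $(i,y_3)$. The pair $(q_i,y_3)$ selects $u_4$, by (1). The pair $(p_i,y_3)$ is consistent with $u_4$ and uses the order $<_{h_0}$, in which $u_4$ precedes the whole cell. Neither pair selects a member of the cell. Only the orders $<_{f(r_i)}$ and $<_{f(y_3)}$ remain, and they select at most two of its three members. This is a contradiction. □
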